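# The *w*-value under Pollution Transport: The Domination Principle and γ-Core Stability in Pollution-Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan and Wang (2025) show that the *w*-value lies in the γ-core when all agents suffer from one common pollution stock. We let a nonnegative transport matrix determine a separate stock for each agent, and keep strictly concave revenues and strictly convex damages. For connected networks of at least three agents, three properties are equivalent: the *w*-value lies in the γ-core for all revenue and damage functions; the γ-core is non-empty for all such functions; and the matrix satisfies the domination principle of potential theory. The principle holds for a common stock and for steady-state linear compartment models with decay. On the same class of networks, if deviating coalitions move first, the exact condition is the domination principle together with the absence of directed cycles. Under the principle, γ-core stability also extends to non-transferable utility, provided willingness to pay for abatement is nondecreasing in consumption and in pollution.

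**Keywords:** *w*-value; γ-core; Pollution transport; Domination principle; Inverse M-matrix; Income effects

## 1. Introduction

Many pollutants do not mix uniformly. Sulphur dioxide, particulates and river effluents reach some agents more than others, and since Mäler (1989) international pollution games have described this by a transport matrix. Transport changes what a coalition can achieve. A coalition may abate at one source and expand at another, shifting damage onto outsiders, who then revise their own emissions. This raises the question of which transport patterns are compatible with stable cooperation.

The usual test of stability is the γ-core, in which outsiders respond to a deviating coalition as individual optimizers. For a common stock, Chander and Tulkens (1997) constructed a γ-core allocation under linear damages or a restriction on marginal damages. Helm (2001) proved non-emptiness under convexity alone, by a balancedness argument. Fan and Wang (2025) gave an explicit γ-core allocation, the *w*-value, in which agents receive their Nash emissions as permits and trade at efficient prices. It is a Lindahl allocation, and the use of supporting prices to prove core membership goes back to Foley (1970). For networks, Elliott and Golub (2019) show that Lindahl outcomes resist coalitional deviations in a model where an outsider's best response is always zero. Ambec and Ehlers (2008) treat reacting outsiders in the related problem of sharing water along a river.

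These results do not cover general transport with nonlinear damages, where outsiders' reactions travel through the network and return to the coalition. We determine exactly when stability is guaranteed in that setting. Our main result, Proposition 1, is a dichotomy for connected networks of at least three agents.

- If the transport matrix satisfies the *domination principle*, the *w*-value is unique and lies in the γ-core for all admissible revenue and damage functions. The theorem of Fan and Wang is the case in which every entry of the matrix is one.
- Otherwise, some admissible functions make the γ-core empty, however equilibria are selected.

Hence no allocation rule guarantees γ-core stability on more of these networks than the *w*-value does. The domination principle and its link with inverse M-matrices are classical (Choquet and Deny, 1956; Dellacherie et al., 2020). To our knowledge, its equivalence with γ-core stability is new.

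Three further results follow. Proposition 4 gives the corresponding dichotomy for coalitions that move first. Proposition 5 restores stability on other networks, including every strictly positive one, under an explicit bound on the curvature of damages. Proposition 6 shows that, under the principle, transferable utility can be replaced by a normality condition.

Section 2 sets out the model. Following the decomposition used by Fan and Wang, Section 3 treats prices (Sub-game 1) and Section 4 treats permits and stability (Sub-game 2). Section 5 contains the further results, Section 6 an example, and Section 7 the conclusion. Proofs are in the appendices.

## 2. Public externality game model with transport

### 2.1. Basic setting and notation

The set of agents is $N=\{1,\dots,n\}$. Agent $i$ chooses an emission $s_i>0$. Its pollution stock and welfare are

$$S_i(s)=S_i^0+\sum_{k\in N}a_{ik}s_k,\qquad w_i(s)=u_i(s_i)-d_i(S_i(s)),\tag{1}$$

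where $S_i^0\ge0$. The *transport matrix* $A=(a_{ik})$ has nonnegative entries and a positive diagonal. Its network has an arc from $k$ to $i\ne k$ when $a_{ik}>0$. We call $A$ *connected* if this network is connected when directions are ignored.

**Notation.** Inequalities between vectors or matrices hold entry by entry. We write $I$ for the identity matrix, $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the vector of ones.

**Assumption 1.** The revenue $u_i$ and damage $d_i$ are twice continuously differentiable on $(0,\infty)$, with

$$u_i'>0,\quad u_i''<0,\quad u_i'(0^+)=+\infty,\quad d_i'>0,\quad d_i''>0.$$

In addition, $u_i'(\sigma)<a_{ii}d_i'(a_{ii}\sigma)$ for large $\sigma$.

The displayed conditions are those of Fan and Wang. The last condition only ensures that best responses exist. An *economy on $A$* is a family $(S_i^0,u_i,d_i)_{i\in N}$ satisfying Assumption 1.

### 2.2. Basic model of coalitions

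A *coalition structure* $P$ is a partition of $N$, and $P(i)$ is the block containing $i$. In an *equilibrium* of $P$, every block maximizes its total welfare given the emissions of the others. By concavity, this is equivalent to

$$u_i'(s_i)=\sum_{k\in P(i)}a_{ki}\,d_k'(S_k(s))\qquad(i\in N).\tag{2}$$

**Lemma 1.** Every coalition structure has an equilibrium. This remains true if the emissions of some blocks are held fixed and only the other blocks optimize. Total welfare has a unique maximizer $s^*$.

**Proof.** See Appendix A. □

Write $S_i^*=S_i(s^*)$ and $W^*=\sum_iw_i(s^*)$. An equilibrium of the partition into singletons is a Nash equilibrium. It is denoted by $\tilde s$, with stocks $\tilde S_i$.

**Definition 1 (γ-core).** For a non-empty $C\subseteq N$, consider the structure formed by $C$ and singleton outsiders. Let $v_\gamma(C)$ and $\underline v_\gamma(C)$ be the supremum and infimum of $\sum_{i\in C}w_i$ over its equilibria. The *γ-core* is the set of $y\in\mathbb R^n$ with $\sum_{i\in N}y_i=W^*$ and $\sum_{i\in C}y_i\ge v_\gamma(C)$ for all $C$.

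We prove stability against $v_\gamma$ and instability against $\underline v_\gamma$, so the main result does not depend on a selection among equilibria.

**Definition 2 (restrained profile).** A profile $s$ is *$C$-restrained* if

$$u_i'(s_i)\ge a_{ii}\,d_i'(S_i(s))\tag{3}$$

for every $i\in N$, with equality for $i\notin C$.

Thus outsiders play best responses, and members emit no more than their individual best responses. By (2), an equilibrium of $P$ is $C$-restrained whenever $C$ contains all non-singleton blocks of $P$.

### 2.3. The domination principle

**Definition 3.** The matrix $A$ satisfies the *domination principle* (DP) if, for every $z\in\mathbb R^n$,

$$(Az)_i\le0\ \text{ whenever } z_i>0\qquad\Longrightarrow\qquad Az\le0 .$$

Read $z$ as a change in emissions. The principle says that if pollution rises at none of the sites that emit more, then it rises nowhere.

The next lemma collects standard facts (see Willoughby, 1977; Dellacherie et al., 2020). A *Z-matrix* is a square matrix with nonpositive off-diagonal entries.

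**Lemma 2.** Let $A$ be a transport matrix.

(i) $A$ satisfies DP if and only if, for every $\varepsilon>0$, the matrix $A+\varepsilon I$ is invertible and its inverse is a Z-matrix.

(ii) If $A$ is invertible, it satisfies DP if and only if $A^{-1}$ is a Z-matrix.

(iii) DP implies that, for distinct $i,j,k$,

$$a_{jk}a_{ki}\le a_{ji}a_{kk}.\tag{4}$$

**Proof.** See Appendix B. □

The matrix of ones satisfies DP, because all entries of $Az$ are equal. A much larger family comes from mass balance. Suppose that pollution moves from site $k$ to site $i$ at rate $\rho_{ik}S_k$, with $\rho_{ik}\ge0$, and decays at site $i$ at rate $\eta_iS_i$, with $\eta_i>0$. The steady state solves

$$\Big(\eta_i+\sum_{k\ne i}\rho_{ki}\Big)S_i-\sum_{k\ne i}\rho_{ik}S_k=s_i .$$

The coefficient matrix is a Z-matrix with a positive diagonal that is strictly dominant in each column. Its inverse is therefore a transport matrix, and it satisfies DP by Lemma 2(ii). The flows may be asymmetric and may contain cycles.

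## 3. Analysis of Sub-game 1: prices

Each stock is priced at its marginal damage at the optimum. Each emission is priced at the value of the pollution it deposits, as with ambient permits (Montgomery, 1972):

$$T_i=d_i'(S_i^*),\qquad t_i=\sum_{k\in N}a_{ki}T_k .\tag{5}$$

By (2), $t_i=u_i'(s_i^*)$. Given initial permits $\bar s$, agent $i$ receives the transfer

$$\tau_i(s)=t_i(\bar s_i-s_i)+T_i\big(S_i(s)-S_i(\bar s)\big).\tag{6}$$

Since $t=A^{\top}T$,

$$\sum_{i\in N}\big[t_iz_i-T_i(Az)_i\big]=0\qquad\text{for all }z\in\mathbb R^n.\tag{7}$$

**Lemma 3.** For any $\bar s$, the transfers sum to zero at every profile, and $s^*$ is a Nash equilibrium of the game with payoffs $w_i+\tau_i$. Under DP it is the only one.

**Proof.** See Appendix C. □

## 4. Analysis of Sub-game 2: permits and stability

### 4.1. Initial permits and the *w*-value

From now on the initial permits are Nash emissions, $\bar s=\tilde s$.

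**Definition 4 (*w*-value).** The *w*-value of agent $i$ is

$$W_i=u_i(s_i^*)-d_i(S_i^*)+t_i(\tilde s_i-s_i^*)+T_i(S_i^*-\tilde S_i).\tag{8}$$

By Lemma 3, $\sum_iW_i=W^*$ and the market implements this allocation. For a common stock, (8) is Eq. (14) of Fan and Wang (2025).

### 4.2. Characterization of the stable networks

**Proposition 1 (main result).** Let $A$ be a connected transport matrix with $n\ge3$. The following are equivalent.

(a) $A$ satisfies DP.

(b) In every economy on $A$, the Nash equilibrium is unique and the *w*-value belongs to the γ-core.

(c) Every economy on $A$ has a non-empty γ-core.

Clearly (b) implies (c). Proposition 2 below shows that (a) implies (b), and Proposition 3 shows that (c) implies (a). We begin with the reaction of outsiders.

**Lemma 4.** Under DP the Nash equilibrium is unique, and every $C$-restrained profile $s$ satisfies

$$s_j\ge\tilde s_j\quad\text{and}\quad S_j(s)\le\tilde S_j\qquad\text{for all }j\notin C.$$

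**Proof.** See Appendix D. □

Lemma 8 of Fan and Wang also asserts that each member of a coalition lowers its emission. This can fail, as it does for agent 4 in row 10 of their Table 6. Their stability argument needs only the coalition's total emission to fall, and ours uses only the outsiders.

**Proposition 2.** Let $A$ be any transport matrix satisfying DP. In every economy on $A$, every $C$-restrained profile $s$ satisfies

$$\sum_{i\in C}W_i-\sum_{i\in C}w_i(s)\ \ge\ \sum_{j\notin C}\Big[t_j(s_j-\tilde s_j)+T_j\big(\tilde S_j-S_j(s)\big)\Big]\ \ge\ 0.\tag{9}$$

In particular, the *w*-value belongs to the γ-core.

**Proof.** See Appendix E. □

Inequality (9) also covers several coalitions deviating at once. Taking $C$ to be their union shows that they cannot all obtain more than their *w*-values. This is the kind of requirement that Chander has studied under the name *strong core*.

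For the converse, call $(z,j)$ a *harmful shift* if

$$z_j=0,\qquad (Az)_j>0,\qquad (Az)_k\le0\ \text{ whenever } z_k>0 .$$

In such a shift the other agents rearrange their emissions at the expense of a passive agent $j$. A violation of DP need not have $z_j=0$, so the next lemma requires an argument.

**Lemma 5.** A connected transport matrix with $n\ge3$ that violates DP admits a harmful shift.

**Proof.** See Appendix F. □

**Proposition 3.** Let $A$ be connected, with $n\ge3$, and suppose that DP fails. Then there are an economy on $A$ and an agent $j$ such that

$$\underline v_\gamma(\{j\})+\underline v_\gamma(N\setminus\{j\})>W^*.\tag{10}$$

The γ-core of this economy is therefore empty, under any selection of equilibria.

**Proof.** See Appendix G. □

In the economy constructed there, Nash play is almost efficient, so cooperation creates almost no surplus. The coalition $N\setminus\{j\}$ nevertheless gains a fixed amount from the harmful shift.

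## 5. Discussion

### 5.1. Coalitions that move first

Let $v_{\rm lead}(C)$ be the supremum of $\sum_{i\in C}w_i(s)$ over all profiles at which every outsider plays a best response. This is the value of a coalition that commits before outsiders react, an approach studied by Currarini and Marini (2003). Clearly $v_{\rm lead}\ge v_\gamma$. The *leader core* is defined like the γ-core, with $v_{\rm lead}$ in place of $v_\gamma$.

**Proposition 4.** Let $A$ be connected, with $n\ge3$. The following are equivalent.

(a) $A$ satisfies DP and its network has no directed cycle.

(b) In every economy on $A$, the Nash equilibrium is unique and the *w*-value belongs to the leader core.

(c) Every economy on $A$ has a non-empty leader core.

**Proof.** See Appendix H. □

Condition (a) holds in the mass-balance model when the flows have no directed cycle, as in a river basin with tributaries and a delta. It fails for a common stock. This matters for reading Fan and Wang, whose Definition 1 displays $v_{\rm lead}$ while their proof and example use $v_\gamma$. Their theorem is true for $v_\gamma$ and false in general for $v_{\rm lead}$.

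### 5.2. Damages with bounded curvature

When DP fails, stability can still follow from a restriction on the economy. Let $L_i$ be the unique solution of $u_i'(L_i)=a_{ii}d_i'(a_{ii}L_i)$.

**Proposition 5.** Let $\kappa>0$ be such that $A+\kappa I$ satisfies DP, which holds in particular if $A^2\le\kappa A$. Suppose that, for every $i$,

$$-u_i''(\sigma)>\kappa\,a_{ii}\,d_i''(S)\qquad\text{for }0<\sigma\le L_i,\ \ 0<S\le S_i(L_1,\dots,L_n).\tag{11}$$

Then the Nash equilibrium is unique and the *w*-value belongs to the γ-core.

**Proof.** See Appendix I. □

If all entries of $A$ are positive, one may take $\kappa=\max_{i,k}(A^2)_{ik}/a_{ik}$.

### 5.3. Income effects

Suppose now that agent $i$ has utility $U_i(c_i,S_i)$, where $c_i\in\mathbb R$ is consumption. Revenue can be transferred, but utility cannot.

**Assumption 2.** Each $u_i$ is twice continuously differentiable, with $u_i'>0$, $u_i''<0$ and $u_i'(0^+)=+\infty$. Each $U_i$ is continuously differentiable and quasi-concave on $\mathbb R\times(0,\infty)$, with $\partial_cU_i>0>\partial_SU_i$. The willingness to pay $m_i=-\partial_SU_i/\partial_cU_i$ is nondecreasing in both arguments. Finally, $u_i'(\sigma)<a_{ii}m_i(u_i(\sigma),a_{ii}\sigma)$ for large $\sigma$.

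Monotonicity of $m_i$ is a normality condition of the kind used by Bergstrom et al. (1986). The earlier model is the case $U_i=c_i-d_i(S_i)$.

An agent acting alone consumes its own revenue. In a *γ-deviation* of $C$, outsiders act alone and play best responses. The members choose emissions and a division of their revenue that are Pareto optimal for them, given the outsiders' emissions.

A *w-allocation* is a pair $(s^*,c^*)$ such that, with $T_i=m_i(c_i^*,S_i(s^*))$, $t=A^\top T$ and $\bar s=\tilde s$ in (6),

$$u_i'(s_i^*)=t_i,\qquad c_i^*=u_i(s_i^*)+\tau_i(s^*)\qquad(i\in N).\tag{12}$$

**Proposition 6.** Under DP and Assumption 2, there is a unique Nash equilibrium and at least one *w*-allocation. Every *w*-allocation is Pareto optimal. Moreover, no γ-deviation makes all its members at least as well off as in that allocation and one of them better off.

**Proof.** See Appendix J. □

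## 6. An illustrative example

Three agents lie on a line, with

$$A=\begin{pmatrix}1&1/2&b\\1/2&1&1/2\\b&1/2&1\end{pmatrix},\qquad 0\le b<1 .$$

The determinant is $(1-b)(b+\tfrac12)>0$, and the off-diagonal entries of the adjugate are $-(1-b)/2$ and $\tfrac14-b$. By Lemma 2 and Proposition 1, stability is guaranteed exactly when $b\ge\tfrac14$. For $b<\tfrac14$, the vector $z=(-\tfrac12,\tfrac14,0)$ is a harmful shift against agent 3. Weakening the long-range externality can therefore destroy the guarantee.

Now take $b=\tfrac14$, $S_i^0=0$ and $d_i(S)=S^2/2$. Let $u_i(\sigma)=10\sigma-\sigma^2/2$ on $[1,5]$, extended so that Assumption 1 holds. For each coalition structure, (2) has the form $u_i'(s_i)=(Hs)_i$ with $H+H^\top$ positive definite, so its solution is unique. The prices are $T=(170,175,170)/41$ and $t=(300,345,300)/41$. Table 1 gives the resulting values, omitting the cases that follow by symmetry.

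**Table 1.** Deviation values and *w*-values

| Coalition $C$ | Equilibrium emissions | $v_\gamma(C)$ | $\sum_{i\in C}W_i$ |
|---|---|---|---|
| {1} | (3.750, 3.125, 3.750) | 10.938 | 13.720 |
| {2} | (3.750, 3.125, 3.750) | 2.734 | 7.317 |
| {1,2} | (2.567, 2.153, 4.141) | 15.480 | 21.037 |
| {1,3} | (3.056, 3.472, 3.056) | 20.910 | 27.439 |
| {1,2,3} | (2.683, 1.585, 2.683) | 34.756 | 34.756 |

## 7. Conclusion

On connected networks of at least three agents, the domination principle is exactly the condition that guarantees a non-empty γ-core. Whenever the guarantee holds, the *w*-value provides a stable allocation through a budget-balanced market. If coalitions can commit first, the network must also have no directed cycle. Our model gives each agent one source and one stock. Agents with several sources or stocks, as in dynamic models, are not covered by the characterization.

## Appendix A. Proof of Lemma 1

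Choose $L$ above all fixed emissions, with $u_i'(L)<a_{ii}d_i'(a_{ii}L)$ for all $i$. Then choose $\ell\in(0,L)$ with $u_i'(\ell)>\sum_ka_{ki}d_k'(S_k(L\mathbf 1))$ for all $i$. Restrict each free emission to $[\ell,L]$.

A game with compact convex strategy sets and continuous payoffs, each quasi-concave in the player's own strategy, has an equilibrium by the Debreu–Fan–Glicksberg theorem. This applies to the restricted game among the optimizing blocks. A block's marginal payoff from $s_i$ is positive at $\ell$ and negative at $L$, so the equilibrium is interior. By concavity it is an equilibrium without the restriction.

The structure $\{N\}$ gives a maximizer of total welfare, which is unique by strict concavity. □

## Appendix B. Proof of Lemma 2

**Step 1: If $M=A^{-1}$ is a Z-matrix, then DP holds.** Let $z$ satisfy the hypothesis of DP. Put $q=Az$, and let $q^+$ be its positive part. If $q_i>0$, then $z_i\le0$, and so $(Mq^+)_i\le(Mq)_i=z_i\le0$. If $q_i\le0$, then $(Mq^+)_i=\sum_{k\ne i}M_{ik}q_k^+\le0$. Hence $q^+=A(Mq^+)\le0$, that is, $q\le0$.

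**Step 2: If $A+\varepsilon I$ satisfies DP for all $\varepsilon>0$, so does $A$.** Let $z$ satisfy the hypothesis of DP for $A$, and put $y=z-\eta\mathbf 1$ with $\eta>0$. Since $A\mathbf 1$ is strictly positive, $(Ay)_i<0$ whenever $y_i>0$. For small $\varepsilon$ the same holds with $A+\varepsilon I$, so $(A+\varepsilon I)y\le0$. Let $\varepsilon\to0$ and then $\eta\to0$.

**Step 3: Consequences of DP.** Assume DP. If $(A+\varepsilon I)z=0$, then $Az=-\varepsilon z$, and DP gives $z\ge0$. The same applies to $-z$, so $A+\varepsilon I$ is invertible.

Next let $z=-(A+\varepsilon I)^{-1}e_i$. Then $Az=-e_i-\varepsilon z$, so DP gives $Az\le0$. Hence $z_k\ge0$ for $k\ne i$, and the inverse is a Z-matrix.

Steps 1–3 prove (i). Part (ii) follows from Step 1 and from letting $\varepsilon\to0$ in (i). For (iii), take $z=a_{ki}e_k-a_{kk}e_i$. Then $(Az)_k=0$, so DP gives $(Az)_j=a_{jk}a_{ki}-a_{ji}a_{kk}\le0$. □

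## Appendix C. Proof of Lemma 3

Budget balance is (7) with $z=s-\bar s$. The payoff $w_i+\tau_i$ is strictly concave in $s_i$, and its first-order condition is

$$u_i'(s_i)-u_i'(s_i^*)=a_{ii}\big[d_i'(S_i(s))-d_i'(S_i^*)\big].$$

This holds at $s^*$. For any solution $s$, put $z=s-s^*$. Then $(Az)_i$ has the sign of $-z_i$ for every $i$. Applying DP to $z$ and to $-z$ gives $Az=0$, and hence $z=0$. □

## Appendix D. Proof of Lemma 4

Let $\tilde s$ be any Nash equilibrium, let $s$ be $C$-restrained, and put $z=s-\tilde s$. Subtract the Nash condition from (3). By the mean value theorem,

$$u_i''(\sigma_i)z_i\ge a_{ii}d_i''(\xi_i)(Az)_i,$$

where $\sigma_i$ lies between $s_i$ and $\tilde s_i$, and $\xi_i$ lies between $S_i(s)$ and $\tilde S_i$. Put $r_i=-u_i''(\sigma_i)/(a_{ii}d_i''(\xi_i))>0$. Then

$$(Az)_i\le-r_iz_i\quad\text{for all }i,\ \text{ with equality for }i\notin C.\tag{D.1}$$

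So far DP has not been used. By (D.1), $(Az)_i<0$ whenever $z_i>0$, so DP gives $Az\le0$. For $j\notin C$, equality in (D.1) then gives $z_j\ge0$.

Any other Nash equilibrium $s$ is $\emptyset$-restrained, so $s\ge\tilde s$. Exchanging the two equilibria gives $s=\tilde s$. □

## Appendix E. Proof of Proposition 2

By concavity of $u_i$ and convexity of $d_i$, every profile $s$ satisfies

$$w_i(s)\le w_i(s^*)+t_i(s_i-s_i^*)-T_i\big(S_i(s)-S_i^*\big).$$

With $z=s-\tilde s$, Eq. (8) turns this into $w_i(s)\le W_i+t_iz_i-T_i(Az)_i$. Summing over $C$ and using (7),

$$\sum_{i\in C}\big[W_i-w_i(s)\big]\ge-\sum_{i\in C}\big[t_iz_i-T_i(Az)_i\big]=\sum_{j\notin C}\big[t_jz_j-T_j(Az)_j\big].$$

All prices are positive. If $s$ is $C$-restrained, Lemma 4 makes every term of the last sum nonnegative, which proves (9).

Every equilibrium in Definition 1 is $C$-restrained, so $\sum_{i\in C}W_i\ge v_\gamma(C)$. Together with $\sum_iW_i=W^*$, this places the *w*-value in the γ-core. □

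## Appendix F. Proof of Lemma 5

Suppose that $A$ is connected, $n\ge3$, and there is no harmful shift. We prove DP.

**Step 1: Principal minors of order two are nonnegative.** Inequality (4) holds, since otherwise $(a_{ki}e_k-a_{kk}e_i,\ j)$ would be a harmful shift. Suppose that $a_{ik}a_{ki}>a_{ii}a_{kk}$ for some $i\ne k$, and let $j$ be any third agent. Two applications of (4) give each of

$$a_{jk}a_{ki}a_{ik}\le a_{ji}a_{ik}a_{kk}\le a_{jk}a_{ii}a_{kk},$$

$$a_{ki}a_{ik}a_{kj}\le a_{ki}a_{ij}a_{kk}\le a_{kj}a_{ii}a_{kk}.$$

Hence $a_{jk}=a_{kj}=0$, and by symmetry $a_{ji}=a_{ij}=0$. The pair $\{i,k\}$ is then isolated, which is impossible in a connected network with $n\ge3$.

**Step 2: Inverses of principal submatrices.** Let $A_D$ be the principal submatrix on $D\subseteq N$, and let $\varepsilon>0$. We claim that if $M=(A_D+\varepsilon I)^{-1}$ exists and has a positive diagonal, then it is a Z-matrix.

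Suppose that $M_{ji}>0$ with $i\ne j$. Put $y=M_{ji}e_j-M_{jj}e_i$ and $z=My$, extended by zero outside $D$. Then $z_j=0$, and $Az=y-\varepsilon z$ on $D$. Thus $(Az)_j=M_{ji}>0$. If $z_k>0$, then $k\in D\setminus\{j\}$, so $y_k\le0$ and $(Az)_k<0$. This is a harmful shift, a contradiction.

**Step 3: All principal minors of $A+\varepsilon I$ are positive for $\varepsilon>0$.** These minors are monic polynomials in $\varepsilon$. Suppose that one has a positive root, and let $\varepsilon_0$ be the largest real root of any of them. Choose a minimal $D$ with $\det(A_D+\varepsilon_0I)=0$. By Step 1, $|D|\ge3$.

Let $G$ be the adjugate of $A_D+\varepsilon_0I$. For $\varepsilon>\varepsilon_0$ all principal minors are positive, so by Step 2 the adjugate of $A_D+\varepsilon I$ is a Z-matrix with a positive diagonal. By continuity, $G$ is a Z-matrix with a nonnegative diagonal. Minimality of $D$ makes that diagonal positive.

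As the nonzero adjugate of a singular matrix, $G$ has rank one. Hence $G_{ik}G_{ki}=G_{ii}G_{kk}>0$, and every off-diagonal entry is strictly negative. For distinct $i,k,l\in D$, rank one also gives $G_{ik}G_{kl}=G_{il}G_{kk}$. The left side is positive and the right side is negative, a contradiction.

By Steps 2 and 3 with $D=N$, the inverse of $A+\varepsilon I$ exists and is a Z-matrix for every $\varepsilon>0$. Lemma 2(i) gives DP. □

## Appendix G. Proof of Proposition 3

We construct a piecewise linear game and approximate it by economies. Write $x=s-\mathbf 1$ and $p_i=\sum_ka_{ki}\ge a_{ii}$. Fix $\mu>1$ with $\mu a_{ii}>p_i$ for all $i$.

**Step 1: Approximation.** A *template* is a game on $X=[-1,2]^n$ with payoffs

$$\pi_i(x)=f_i(x_i)-g_i((Ax)_i),$$

where $f_i$ and $g_i$ are piecewise linear on $\mathbb R$ and satisfy two conditions:

- $f_i$ is concave, nondecreasing and constant on $[1,\infty)$, and $f_i(y)\le p_iy$;
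- $g_i$ is convex with all slopes at least one, and $g_i(q)\ge q$.

In a template, $\sum_i\pi_i(x)\le\sum_ip_ix_i-\sum_i(Ax)_i=0$.

Let $0<\delta<\min\{1,a_{11},\dots,a_{nn}\}$, and let $\phi_\delta$ be a smooth probability density supported in $[-\delta,\delta]$. Define $E_\delta$ by $S_i^0=0$ and

$$u_i(\sigma)=(f_i*\phi_\delta)(\sigma-1)+\delta\sqrt\sigma,\qquad d_i(S)=(g_i*\phi_\delta)\big(S-(A\mathbf 1)_i\big)+\delta S^2 .$$

Here $d_i'\ge1$, and $u_i'(\sigma)=\delta/(2\sqrt\sigma)<a_{ii}$ for $\sigma\ge3$. Thus $E_\delta$ satisfies Assumption 1, and any agent satisfying (3) emits less than 3. In particular, the equilibria of all coalition structures lie in $X$.

The payoffs of $E_\delta$ extend continuously to $X$ and converge uniformly to $\pi$ as $\delta\to0$. This has two consequences. First,

$$\limsup_{\delta\to0}W^*(E_\delta)\le0.\tag{G.1}$$

Second, best responses pass to the limit. If $x^\delta\to x$ in $X$ along a sequence $\delta\to0$, and a coalition plays a best response at each $x^\delta$ in $E_\delta$, then it plays a best response at $x$ in the template.

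**Step 2: The template.** Take a harmful shift $(z,j)$ from Lemma 5, scaled so that $|z_i|<1$ for all $i$. If $z_i<0$ and $p_i=a_{ii}$, then $z_i$ affects only $(Az)_i$, and replacing it by zero leaves a harmful shift. We may therefore assume that $p_i>a_{ii}$ whenever $z_i<0$. Define a template as follows.

| Agent | $f_i(y)$ | $g_i(q)$ |
|---|---|---|
| $z_i>0$ | $\min\{2\mu a_{ii}y,\ p_iy,\ p_i\}$ | $\max\{q,\mu q\}$ |
| $z_i<0$ | $\min\{p_iy,\ 0\}$ | $q$ |
| $z_i=0$ | $\min\{2p_iy,\ 0\}$ | $q$ |

**Step 3: The value of $\{j\}$.** If $z_i\le0$, then $\pi_i$ is strictly increasing in $x_i$ below zero and strictly decreasing above zero. So $x_i=0$ is strictly dominant. If $z_i>0$, the slope of $\pi_i$ in $x_i$ below zero is at least $\mu a_{ii}>0$. Every Nash equilibrium of the template therefore has $x\ge0$.

If such an equilibrium had $x_i>0$, then $z_i>0$ and $(Ax)_i>0$. Near that point the slope of $\pi_i$ in $x_i$ would be at most $p_i-\mu a_{ii}<0$, which is impossible. Hence $x=0$.

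By compactness and Step 1, any choice of Nash equilibria of $E_\delta$ converges to $x=0$. Since $\pi_j(0)=0$, we obtain $\underline v_\gamma(\{j\})\to0$.

**Step 4: The value of $N\setminus\{j\}$.** For every $i$ we have $f_i(z_i)=p_iz_i$. We also have $g_i((Az)_i)=(Az)_i$, because $(Az)_i\le0$ when $z_i>0$. Hence $\sum_i\pi_i(z)=0$, and

$$\sum_{i\ne j}\pi_i(z)=-\pi_j(z)=(Az)_j .$$

Consider any limit point, as $\delta\to0$, of equilibria of $\{N\setminus\{j\},\{j\}\}$ in $E_\delta$. At that point agent $j$ plays its dominant strategy $x_j=0=z_j$. The coalition plays a best response, so it obtains at least $(Az)_j$. Therefore

$$\liminf_{\delta\to0}\underline v_\gamma(N\setminus\{j\})\ge(Az)_j>0.$$

Together with Step 3 and (G.1), this gives (10) in $E_\delta$ for all small $\delta$. □

## Appendix H. Proof of Proposition 4

**(a) implies (b).** Uniqueness is part of Lemma 4. Number the agents so that $a_{ik}=0$ for $k>i$. An agent's best response then depends only on its predecessors.

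Let $s$ be a profile at which all agents outside $C$ play best responses. If $s$ is not $C$-restrained, let $i$ be the first member violating (3). Lower $s_i$ to its best response, keep the other members' emissions fixed, and let the later outsiders adjust in order. Let $z$ be the resulting change.

If $z_k>0$, then $k$ is an outsider. Equality in (3) before and after the change gives $(Az)_k<0$. Hence $Az\le0$ by DP, and no member other than $i$ loses. Member $i$ gains, because it now plays a best response to unchanged predecessors.

Agents $1,\dots,i$ now satisfy (3). After at most $|C|$ such steps we reach a $C$-restrained profile without lowering the coalition's welfare. Proposition 2 gives $v_{\rm lead}(C)\le\sum_{i\in C}W_i$.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Since $v_{\rm lead}\ge v_\gamma$, Proposition 3 shows that DP holds. Suppose that there is a directed cycle. By (4), a shortest one has length two, say $a_{12}a_{21}>0$. Choose $r$ and $h$ with

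$$\max\Big\{0,\ a_{11}-\frac{a_{12}a_{21}}{a_{22}}\Big\}<r<a_{11},\qquad 0<h<\min\Big\{1,\frac{a_{22}}{a_{21}}\Big\}.$$

In the notation of Appendix G, consider the following template.

| Agent | $f_i(y)$ | $g_i(q)$ |
|---|---|---|
| $i=1$ | $\min\{2p_1y,\ ry,\ r\}$ | $q$ |
| $i=2$ | $\min\{p_2y,\ 0\}$ | $\max\{q,\mu q\}$ |
| $i\ge3$ | $\min\{2p_iy,\ 0\}$ | $q$ |

For each $i\ne2$, the strategy $x_i=0$ is strictly dominant. If $N\setminus\{1\}$ commits to zero, agent 1 responds with zero and the coalition obtains zero.

If agent 1 commits to $h$, the agents $i\ge3$ play zero. Since $a_{22}<p_2<\mu a_{22}$, the unique best response of agent 2 is then $x_2=-a_{21}h/a_{22}$. Agent 1 obtains

$$\theta=h\Big(r-a_{11}+\frac{a_{12}a_{21}}{a_{22}}\Big)>0 .$$

Make the same two commitments in $E_\delta$. The outsiders have equilibrium responses by Lemma 1, and by Step 1 of Appendix G these converge to the responses just found. Thus

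$$\liminf_{\delta\to0}\big[v_{\rm lead}(\{1\})+v_{\rm lead}(N\setminus\{1\})\big]\ge\theta.$$

By (G.1), the leader core of $E_\delta$ is empty for small $\delta$, contrary to (c). □

## Appendix I. Proof of Proposition 5

First suppose that $A^2\le\kappa A$. For $\varepsilon>0$ put $Y=A/(\kappa+\varepsilon)$ and $\lambda=\kappa/(\kappa+\varepsilon)<1$. Then $0\le Y^m\le\lambda^{m-1}Y$ for $m\ge1$, so the Neumann series converges and

$$(I+Y)^{-1}=I-\sum_{m\ge0}Y^{2m}(Y-Y^2).$$

Every term of the sum is nonnegative, so this is a Z-matrix. By Lemma 2(i), $A+\kappa I$ satisfies DP.

Now let $B=A+\kappa I$ satisfy DP, and assume (11). Every $C$-restrained profile, and in particular every Nash equilibrium, has $s_i\le L_i$. Hence $r_i>\kappa$ in (D.1), and

$$(Bz)_i\le-(r_i-\kappa)z_i\quad\text{for all }i,\ \text{ with equality for }i\notin C.$$

DP gives $Bz\le0$. For $j\notin C$ it follows that $z_j\ge0$ and $(Az)_j=-r_jz_j\le0$. Uniqueness follows as in Appendix D. Thus the conclusions of Lemma 4 hold, and Appendix E applies unchanged. □

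## Appendix J. Proof of Proposition 6

Quasi-concavity gives

$$U_i(c',S')\ge U_i(c,S)\quad\Longrightarrow\quad c'-c\ge m_i(c,S)(S'-S).\tag{J.1}$$

If the first inequality is strict, so is the second, as one sees by lowering $c'$ slightly.

**Step 1: Existence of a Nash equilibrium.** The derivative of $U_i(u_i(s_i),S_i(s))$ in $s_i$ has the sign of

$$u_i'(s_i)-a_{ii}m_i(u_i(s_i),S_i(s)).$$

This expression is strictly decreasing in $s_i$, so the payoff is quasi-concave in $s_i$. On a suitable box $[\ell,L]^n$, the expression is negative at $s_i=L$ and positive at $s_i=\ell$. The argument of Appendix A therefore gives a Nash equilibrium $\tilde s$. Put $\tilde c_i=u_i(\tilde s_i)$, $\tilde m_i=m_i(\tilde c_i,\tilde S_i)$ and $\tilde U_i=U_i(\tilde c_i,\tilde S_i)$.

**Step 2: The outsiders' reaction.** Consider $(s,c)$ with $u_i'(s_i)\ge a_{ii}m_i(c_i,S_i)$ for all $i$. Suppose that each $j\notin C$ has equality here and $c_j=u_j(s_j)$, and that each $i\in C$ has utility at least $\tilde U_i$. Put $z=s-\tilde s$. We claim that $Az\le0$ and that $z_j\ge0$ for $j\notin C$.

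Suppose that $z_i>0$ and $(Az)_i\ge0$. Then $c_i\ge\tilde c_i$, by the utility bound for a member and by monotonicity of $u_i$ for an outsider. Hence $u_i'(s_i)\ge a_{ii}\tilde m_i=u_i'(\tilde s_i)$, contradicting $z_i>0$. So DP applies and $Az\le0$.

If $z_j<0$ for an outsider, then $c_j<\tilde c_j$ and $S_j\le\tilde S_j$. This gives $u_j'(s_j)\le u_j'(\tilde s_j)$, again a contradiction. The claim follows. Taking $C=\emptyset$ and exchanging two equilibria shows that $\tilde s$ is unique.

**Step 3: Existence of a *w*-allocation.** Choose $L$ with $L>\tilde s_i$ and $a_{ii}L\ge\tilde S_i$ for all $i$. For $T\ge0$ put $t=A^\top T$. Let $s_i$ maximize $u_i(\sigma)-t_i\sigma$ on $(0,L]$, and set $c_i=u_i(s_i)+\tau_i(s)$. These quantities are continuous in $T$. By the choice of $s_i$ and by (7),

$$c_i-\tilde c_i\ge T_i(S_i-\tilde S_i),\qquad \sum_ic_i\le\sum_iu_i(L).\tag{J.2}$$

Put $\underline c=\min_k(\tilde c_k-\tilde m_k\tilde S_k)$, and choose

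$$\bar c>\max\Big\{\underline c,\ \sum_ku_k(L)-(n-1)\underline c\Big\}.$$

The continuous map $T\mapsto\big(m_i(\min\{c_i,\bar c\},S_i)\big)_{i\in N}$ sends the box $\prod_i[0,m_i(\bar c,S_i(L\mathbf 1))]$ into itself. Take a fixed point, which exists by Brouwer's theorem.

If $c_i\le\bar c$, then $T_i=m_i(c_i,S_i)$. The first inequality of (J.2) and the strict form of (J.1) give $U_i(c_i,S_i)\ge\tilde U_i$. Applying (J.1) at $(\tilde c_i,\tilde S_i)$ then gives $c_i\ge\underline c$. This bound is obvious if $c_i>\bar c$, so it holds for all agents. The second inequality of (J.2) now forces $c_i<\bar c$, and hence $T_i=m_i(c_i,S_i)$, for every $i$.

If $s_i=L$, then $S_i\ge\tilde S_i$, and $c_i\ge\tilde c_i$ by (J.2). Hence $t_i\ge a_{ii}\tilde m_i=u_i'(\tilde s_i)>u_i'(L)$, contradicting the choice of $s_i$. So $s_i<L$ and $u_i'(s_i)=t_i$, which proves (12).

**Step 4: Optimality and stability.** Let $(s^*,c^*)$ be any *w*-allocation. It is feasible by (7). Concavity of $u_i$ gives $c_i^*-\tilde c_i\ge T_i(S_i^*-\tilde S_i)$, so each agent's utility is at least $\tilde U_i$, as in Step 3.

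Suppose that $s$ and $(c_i)_{i\in C}$ satisfy $\sum_{i\in C}c_i\le\sum_{i\in C}u_i(s_i)$, and make all members of $C$ at least as well off and one better off. Put $z=s-\tilde s$. By (J.1), (12) and concavity of $u_i$,

$$c_i\ge c_i^*+T_i\big(S_i(s)-S_i^*\big)\ge u_i(s_i)-t_iz_i+T_i(Az)_i\qquad(i\in C),$$

with at least one strict inequality. Summing and using (7),

$$0>\sum_{j\notin C}\big[t_jz_j-T_j(Az)_j\big].\tag{J.3}$$

For $C=N$ this is impossible, which proves Pareto optimality.

Finally, suppose that the improvement is a γ-deviation. Vary a member's emission $s_i$ while adjusting each member's consumption to keep its utility constant. By the implicit function theorem, the coalition's leftover revenue has derivative $u_i'(s_i)-\sum_{k\in C}a_{ki}m_k(c_k,S_k)$. Pareto optimality within $C$ makes this zero, so $u_i'(s_i)\ge a_{ii}m_i(c_i,S_i)$. Every member has utility at least $\tilde U_i$, so Step 2 applies. Each term in (J.3) is then nonnegative, a contradiction. □
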